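# Determinizing BPE Tokenization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byte pair encoding (BPE) tokenization is described by a small nondeterministic transducer. We determine what it costs to remove the nondeterminism. First we consider pipelines of deterministic transducers, with any number of passes in either direction. For every $\varepsilon>0$ there are binary dictionaries, with tokens of length at most $t$ and size polynomial in $t$, for which the product of the numbers of states must exceed $2^{t^{1-\varepsilon}}$. This holds even for finding the first token on more than 51% of a given set of inputs, and it nearly matches what two passes achieve. We then show that the obstacle disappears if the head may turn inside the text: every dictionary has a deterministic one-tape tokenizer of polynomial size which visits each position only polylogarithmically often. Both results rest on a correspondence between BPE dictionaries and communication protocols on a line of processors.

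## 1 Introduction

Most language models read text that has been cut into tokens by byte pair encoding (BPE) [14]. A BPE dictionary is an ordered list of rules, each merging two adjacent tokens. Although each merge is local, its effects travel. For example, the dictionary $[c\wr d,\ b\wr c,\ a\wr b]$ turns $abc$ into $a\wr bc$ but $abcd$ into $ab\wr cd$, so the last symbol decides the first token. Other rules carry information to the right, and a dictionary may change direction many times.

Berglund, Martens and van der Merwe [3] showed that BPE is nevertheless computed by a nondeterministic transducer of polynomial size. They proved that a deterministic one also exists, and left its state complexity open. Dalirrooyfard and Ye [6] have since shown that a single left-to-right pass can need $\Omega(m)$ bits of memory for $m$ rules. Efficient streaming algorithms are known [6, 10, 12, 19], but they keep a window of the text in random-access memory.

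A bound for one pass does not settle whether small deterministic tokenizers exist, since the usual remedy for a failed determinization is to add passes. Every rational function can be computed by one pass in each direction [7], and BPE can be computed by one small transducer per rule (compare [5]). One could therefore hope for a few passes of modest size. Two-party communication arguments cannot refute this hope, because the two sides of any cut can agree on a tokenization with logarithmically many bits (Remark 1).

We show that the hope fails. In Section 3 we prove that BPE can simulate any protocol on a line of processors, with tokens whose length is linear in the number of possible conversations on a link. Section 4 constructs such a protocol which cannot be rearranged into full sweeps without an exponential increase in communication. In Section 5 we conclude that, for tokens of length $t$, the passes of a pipeline may need $t^{1-\varepsilon}$ bits of state in total, however many there are. Two passes already achieve about $t$.

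The same correspondence also yields a small deterministic tokenizer. In Section 6 we build, for every dictionary of size $N$, a one-tape machine of size polynomial in $N$ that visits each position $O(\log^6N)$ times. For machines of polynomial size, the freedom to turn inside the text thus reduces the number of visits exponentially.

## 2 Notation and Basic Definitions

We use the notation of [3]. A *tokenization* is a sequence of nonempty strings over an alphabet $\Sigma$, written $z_1\wr\cdots\wr z_k$. Logarithms are binary.

**Definition 1.** A *dictionary* is a list $D=[u_1\wr v_1,\ldots,u_m\wr v_m]$ of $m\ge1$ rules. It is *proper* if each $u_j$ and each $v_j$ is a symbol or equals $u_iv_i$ for some $i<j$. The tokenization $\mathbb T^D(w)$ is obtained by splitting $w$ into symbols and then, for $i=1,\ldots,m$, going from left to right and replacing each adjacent pair $u_i\wr v_i$ by $u_iv_i$.

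All dictionaries below are proper. We write $\Gamma=\Sigma\cup\{u_1v_1,\ldots,u_mv_m\}$ for the set of tokens, $t$ for a bound on their length, and $N=|\Sigma|+\sum_i|u_iv_i|$ for the *size* of $D$.

**Observation 1** (compare [4, Lemma 2]). Suppose both ends of a factor $z$ of $w$ are token boundaries in $\mathbb T^D(w)$. No merge crosses either end, so by induction each rule makes the same merges inside $z$ as when $z$ is tokenized alone.

We need two earlier results.

**Fact 1** ([3, Sections 3–5]). The set $\mathbb T^D(\Sigma^*)$ is accepted by a partial DFA over $\Gamma$ in which every state is accepting and all transitions on the same token have the same target.

**Fact 2** ([4, Theorem 2]). If $\mathbb T^D(x)=\phi\wr\tau$ and $\tau$ has at least $m$ tokens, then $\mathbb T^D(xy)$ begins with $\phi$ for every $y$.

**Definition 2.** A *pass* is a complete deterministic finite transducer that works either from left to right or from right to left. It writes a possibly empty string for each symbol read, and one more string, depending on its state, at the end. A *pipeline* is a sequence of passes, each reading the output of the previous one. If their state sets are $Q_1,Q_2,\ldots$, its *cost* is $\sum_i\log|Q_i|$.

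Intermediate alphabets and output lengths are unrestricted and are not charged for. Subsequential transducers and bimachines are special cases. Definition 1 is itself a pipeline of cost $m$, since the pass for rule $i$ only remembers whether it is holding back a token $u_i$.

## 3 Dictionaries and Protocols

Communication along a row of processors was studied by Tiwari [18]. In the following version every processor has an input, and we count conversations instead of bits.

**Definition 3.** A *line protocol* has $n$ processors in a row, with a *link* between each pair of neighbors. Each processor has an input from a finite set. There are $T$ steps, each with a fixed link and a fixed sender at one end of that link. The sender transmits one bit, which is a total function of its input and the earlier bits on its own links.

The *transcript* of a link is the sequence of all bits it carries. The *width* of the protocol is the largest number of different transcripts that one link has as the inputs vary.

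**Lemma 1.** *For every dictionary $D$ and every $n$, there is a line protocol of width at most $N^2$, with at most $4mn$ steps, in which processor $i$ receives the $i$th symbol of $w\in\Sigma^n$ and learns the token of $\mathbb T^D(w)$ containing that symbol, together with its offset in the token.*

*Proof.* Each processor maintains its current token and offset. A rule $u\wr v$ is applied as follows.

From left to right, each processor tells its right neighbor whether its token is $u$, and whether its token merges with the preceding one. The second bit is copied along inside a token. At the first symbol of a token, it is 1 exactly when that token is $v$ and the bits received are $(1,0)$. Then, from right to left, each processor tells its left neighbor whether its token merges with the preceding one, and whether it merges with the following one. Everyone can now update.

The bits a processor sends are determined by the history of its token. By Observation 1, this history is determined by the final token and offset, for which there are at most $N$ choices. A link has two ends, and hence at most $N^2$ transcripts. ∎

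**Remark 1.** A two-party protocol with $S$ transcripts can be balanced so that it uses $O(\log S)$ bits [11, Lemma 2.8]. Two parties holding a prefix and the remaining suffix of $w$ can therefore find their parts of $\mathbb T^D(w)$ with $O(\log N)$ bits.

For the converse, we represent each processor by a growing token. Between neighbors we place a filler string, and the position of the final cut in the filler records their conversation.

**Theorem 1.** *Consider a line protocol with $T$ steps, width $S$, and at most $q$ possible inputs per processor. Regard the inputs of different processors as different symbols. There are fixed strings $F_1,\ldots,F_{n-1}$, each shorter than $S$, and a proper dictionary $D$, with at most $3qS^2T$ rules and tokens shorter than $2S$, such that for all inputs*
$$\mathbb T^D(x_1F_1x_2\cdots F_{n-1}x_n)$$
*has $n$ tokens, the $i$th containing $x_i$. The number of symbols of $F_i$ in the $i$th token is the lexicographic rank, counted from 0, of the transcript on link $i$.*

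*Proof.* For a link with $S'$ transcripts, take a filler $\beta_1\cdots\beta_{S'-1}$ of fresh symbols. Number its gaps $0,\ldots,S'-1$, including the two ends, and identify them with the transcripts in lexicographic order. After a given step, the transcripts extending the bits sent so far form an interval $[g,h]$. The intervals of different partial transcripts are disjoint.

We add rules step by step and maintain the following invariant on every input. For each link, with current interval $[g,h]$:

- $\beta_1\cdots\beta_g$ belongs to the token of the left processor;
- $\beta_{h+1}\cdots\beta_{S'-1}$ belongs to the token of the right processor;
- these two tokens are distinct, and $\beta_{g+1},\ldots,\beta_h$ are single-symbol tokens.

This holds initially. It implies that, after a given step, the token of a processor determines its input and its two partial transcripts.

Consider a step whose sender is at the left end of the link. If the partial transcript has only one continuation, we prescribe no merge. Otherwise its interval splits into $[g,c-1]$ for bit 0 and $[c,h]$ for bit 1, and we prescribe these merges:

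1. If the bit is 1, the sender's token absorbs $\beta_{g+1},\ldots,\beta_c$, one at a time.
2. If the bit is 0, the token $\beta_c$ absorbs $\beta_{c+1},\ldots,\beta_h$, one at a time.
3. If the bit is 0, the token $\beta_c\cdots\beta_h$ then merges with the receiver's token.

They restore the invariant. Append to $D$ all merges of kind 1 that are prescribed on some input, then those of kind 2, and then those of kind 3. Within each kind, order them by the length of the result. The dictionary stays proper, and the merges prescribed on any one input occur in the right order.

We must check that a rule added for an input $x'$, with interval $[g',h']$ split at $c'$, causes no unprescribed merge on an input $x$ with interval $[g,h]$. Suppose that all merges so far were prescribed.

The left operand of a rule of kind 1 ends at a gap in $[g',h']$, while the sender's token ends at a gap in $[g,h]$. If the rule applies, the intervals meet and are therefore equal. The sender's input and the left end of its token also agree on $x$ and $x'$. Hence it sends the same bit on both, and the merge is prescribed on $x$.

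The left operand of a rule of kind 2 or 3 begins with $\beta_{c'}$ and contains no input symbol. Such a token exists on $x$ only if $g<c'\le h$, so again the intervals are equal. Moreover $\beta_c$ was not absorbed by the sender, so the bit on $x$ is 0, and the merge is prescribed.

A step whose sender is at the right end is treated by the mirror image, with the two bits exchanged. A rule of a given kind and step is determined by at most one input symbol and two gaps, which gives the number of rules. After the last step, each interval consists of the transcript alone. ∎

**Example 1.** Let the left processor, with input $a_x$, send the bit $x$. Let the right processor, with input $d_y$, answer $x\wedge y$. The transcripts are $00,10,11$. With the filler $bc$ we obtain
$$D=[a_1\wr b,\ \ b\wr c,\ \ bc\wr d_0,\ \ bc\wr d_1,\ \ c\wr d_0,\ \ a_1b\wr c].$$
The three transcripts appear as $a_0\wr bcd_y$, $a_1b\wr cd_0$ and $a_1bc\wr d_1$.

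## 4 A Lower Bound for Sweeps

We next construct a function that has a line protocol of small width but resists full sweeps. It is a form of pointer chasing [13], which has also been used against stacks of forward recurrent layers [20]. To defeat both directions, we nest chains running in opposite directions. The pointers move through butterfly networks, as in the Thorp shuffle [17].

Fix integers $d\ge1$, $r\ge2$ and $\ell\ge1$. A *pointer* is an element of $\{0,1\}^r$, and a *key* is an element of $Y=\{0,1\}^{r-1}$. Put $K=|Y|$, so there are $2K$ pointers. Deleting bit $h$ of a pointer $v$ gives the key $v^{-h}$.

**Definition 4.** A *block of level 0* is a table $B:Y^d\to\{0,1\}$. For $1\le j\le d$, a *block of level $j$* is a row of $2\ell(r+1)$ blocks of level $j-1$. Its two halves are called *chains*. The left chain is read from left to right and the right chain from right to left. In reading order, a chain consists of $\ell$ *stages*, and a stage consists of a *tap block* $G_0$ followed by *switch blocks* $G_1,\ldots,G_r$.

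A block $B$ of level $j$ has a value $B(c)$ for each *context* $c\in Y^{d-j}$. In each chain, start with the pointer $v=0^r$ and do the following at every stage:

- record the bit $G_0(c,v^{-1})$;
- for $h=1,\ldots,r$, flip bit $h$ of $v$ if $G_h(c,v^{-h})=1$.

Then $B(c)$ is the sum modulo 2 of all bits recorded in the two chains. We write $f$ for the value of a block of level $d$, as a function of its tables.

**Lemma 2.** *There is a line protocol of width at most $(32K)^d$, with one processor per table entry and $O(d^2r)$ steps per link, in which the leftmost processor learns $f$.*

*Proof.* Lay out the tables in order. A messenger evaluates the blocks recursively, beginning and ending each evaluation at the leftmost processor of the block. For each unfinished block of positive level it carries a *frame*, consisting of the pointer and the sum so far. These frames determine the context. To evaluate a table, it walks to the far end and back with one extra bit, initially 0, into which it copies the addressed entry.

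In a block of positive level, the messenger makes short walks between consecutive sub-blocks of a chain. It also makes two long walks, one to the start of the second chain and one home. Before a long walk it resets the pointer to $0^r$. The route does not depend on the input, so transmitting what the messenger carries defines a line protocol. Each link is crossed $O(d)$ times with $O(dr)$ bits.

Fix a link and a level $j\ge1$. Let $B$ and $G$ be the blocks of levels $j$ and $j-1$ that contain the left end of the link. The only short walk of $B$ that can cross the link is the one between $G$ and its right neighbor. So all frames of $B$ that cross it are determined by the frame during the evaluation of $G$, the value of $G$, and the sums on the two long walks. These are $r+4$ bits. Taken over all levels they also determine the extra bit, so there are at most $2^{(r+4)d}=(32K)^d$ transcripts. ∎

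We prove the lower bound in a model stronger than pipelines, in which no message is ever forgotten.

**Definition 5.** In a *sweep protocol* each table is held by one player. There are $p$ sweeps, each with a fixed direction. In a sweep the players take turns, in that direction, writing a message on a public board. A message is a function of the writer's table and the board so far, and the answer is a function of the final board. The protocol has *cost* at most $C$ if, for each player, the sequence of all its messages takes at most $2^C$ values.

From now on all table entries are independent uniform bits. Let $\Pi_s$ be the board after $s$ sweeps.

**Observation 2.** The inputs producing a given prefix of the board form a product set. Given that prefix, the tables are therefore independent, and the distribution of a table changes only when its holder writes.

We use the parameters
$$\theta=\frac1{100(d+1)},\qquad \lambda=\frac{10r}{\theta},\qquad \xi=\frac{\lambda^{-d}}{5400},\qquad \eta_j=27\xi\lambda^j,\qquad \delta_j=\frac12\left(\frac{\xi^2}{2(r+1)}\right)^{j},$$
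and assume that
$$\ell\ge 3p(rK)^2/\xi. \tag{1}$$

An *instance* is a pair $I=(B,c)$ of a block and a context. Its *children* are the instances $(G,(c,y))$ with $G$ a sub-block of $B$ and $y\in Y$. We call them *taps* or *switches* according to the role of $G$. Instances of level 0 are table entries. The *entries of $I$* are its descendants of level 0, and the children divide them into equal parts.

The *bias* of $I$ at time $s$ is $b_I(s)=\mathbb E[(-1)^{B(c)}\mid\Pi_s]$. We have $b_I(0)=0$ by induction, since the sum defining $B(c)$ contains a tap value that is uniform given all other sub-blocks.

An instance of level $j$ is *settled at $s$* if $|b_I(s')|>(j+1)\theta$ for some $s'\le s$. Let $\rho_I(s)$ be the fraction of its entries that are settled at $s$. The instance is

- *warm at $s$* if $\rho_I(s)>\delta_j/K$;
- *hot at $s$* if $\rho_I(s)>\delta_j$;
- *lucky* if it first becomes settled at some $\sigma\le p$, and is neither warm at $\sigma-1$ nor hot at $\sigma$.

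Being settled, warm or hot persists as $s$ grows. The next lemma says that settling an instance almost always requires either some work before the decisive sweep, or $K$ times as much by the end of it. Its proof looks for a stage where the distribution of the pointer has stopped mixing, in the spirit of Sipser's generic strings for sweeping automata [15].

**Lemma 3.** *Let $I=(B,c)$ have level $j$. Given any values of the tables outside $B$, the probability that $I$ is lucky is at most $\eta_j$.*

*Proof.* We use induction on $j$. A settled entry is hot, so entries are never lucky.

Let $j\ge1$ and fix the tables outside $B$. By Observation 2, this does not change the distribution of the tables inside $B$ given any prefix of the board. Fix one chain of $B$. Let $E$ be the event that $I$ is lucky and that the sweep $\sigma$ which settles it runs against the direction of this chain. Every sweep runs against one of the two chains, so it suffices to prove $\Pr[E]\le5r\eta_{j-1}/\theta$.

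Choose a stage of the chain uniformly and independently. Let $v$ be the pointer entering this stage in the evaluation of $I$, and let $J$ be the tap selected by $v$.

*Step 1: the tap is often settled.* The event $E$ is determined by $\Pi_\sigma$. Fix a stage and a board $\Pi_\sigma$ on which $E$ holds. The tables outside the tap block determine $J$, and they determine $B(c)$ up to adding the value of $J$. By Observation 2,
$$(j+1)\theta<|b_I(\sigma)|\le\mathbb E\big[\,|b_J(\sigma)|\ \big|\ \Pi_\sigma\big]\le j\theta+\Pr[J\text{ is settled at }\sigma\mid\Pi_\sigma].$$
Let $E'$ be the event that $E$ holds and $J$ is settled at $\sigma$. We have shown that $\Pr[E]\le\Pr[E']/\theta$.

*Step 2: the stage is usually typical.* Fix $s$ and follow the distribution of the pointer along the chain, given $\Pi_s$. Each switch block is independent of the pointer entering it. So a switch of bias $b$ replaces the probabilities $x,x'$ of the two pointers with its key by
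$$\frac{x+x'}2\pm b\,\frac{x-x'}2 .$$
Both new values lie between $x$ and $x'$, and the sum of squared probabilities falls by $(1-b^2)(x-x')^2/2$. Along the whole chain this sum falls by at most 1.

A *path* through the chosen stage consists of a starting pointer and a choice, for each $h$, of whether to flip bit $h$. It meets $r$ switches. The $2K$ paths from one pointer end in distinct pointers.

Let $R(s)$ be the sum of $\rho_{I'}(s)$ over the children $I'$ of $I$ in the chosen stage. Consider three conditions.

**(a)** The fall within the chosen stage, summed over $0\le s<p$, is at most $p/(\xi\ell)$.

**(b)** $R(\sigma-1)\le\xi\delta_{j-1}$ and $R(\sigma)\le\xi K\delta_{j-1}$.

**(c)** The tap $J$ is not lucky, and at most a quarter of the paths from $v$ meet a lucky switch.

By Markov's inequality, (a) fails with probability at most $\xi$.

For a fixed board, the average of $R(s)$ over the stages of the chain is at most $2(r+1)K\rho_I(s)$. On $E$ this is at most $\xi^2\delta_{j-1}$ for $s=\sigma-1$, and at most $\xi^2K\delta_{j-1}$ for $s=\sigma$. So the probability that $E$ holds and (b) fails is at most $2\xi$.

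The pointer $v$ is determined by tables outside the chosen stage. The induction hypothesis therefore applies to $J$, and to each switch met by a fixed sequence of choices starting from $v$. So (c) fails with probability at most $(4r+1)\eta_{j-1}$.

*Step 3: an unlikely event.* Fix the stage, and put $\mu_s(u)=\Pr[v=u\mid\Pi_s]$. Call a pointer $u$ *blocked at $s$* if more than a quarter of the paths from $u$ meet a switch that is warm at $s$. We *mark* $u$ at the least $s\in\{0,\ldots,p-1\}$, if any, for which one of the following holds:

- $u$ is blocked at $s$;
- the tap selected by $u$ is warm at $s$;
- sweep $s+1$ runs against the chain, and the tap selected by $u$ is hot at $s+1$.

Let $A_{s,u}$ be the event that $u$ is marked at $s$, that $\mu_s(u)\le2/K$, and that at most $12\xi K$ pointers are marked at times up to $s$. On any board, at most $12\xi K$ of these events occur.

If sweep $s+1$ runs with the chain, let $\Pi_s^+=\Pi_s$. Otherwise, let $\Pi_s^+$ be the board just after that sweep has passed the tap block. The holders of the tap block do not write again in that sweep, so $\Pi_s^+$ determines $A_{s,u}$. The holders of the earlier stages, whose tables determine $v$, have not yet written in it. Hence $\Pr[v=u\mid\Pi_s^+]=\mu_s(u)$, and
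$$\Pr[A_{s,v}\text{ for some }s]=\sum_{s,u}\mathbb E\big[\mathbf 1_{A_{s,u}}\,\mu_s(u)\big]\le12\xi K\cdot\frac2K=24\xi .$$

*Step 4: $E'$ and (a)–(c) imply the unlikely event.* The tap $J$ is settled at $\sigma$ and is not lucky, so it is warm at $\sigma-1$ or hot at $\sigma$. Since sweep $\sigma$ runs against the chain, $v$ is marked at some $s\le\sigma-1$.

By (b), no child in the stage is hot at $\sigma-1$, at most $\xi K$ are warm at $\sigma-1$, and at most $\xi K$ are hot at $\sigma$. A uniformly random path meets a given switch with probability $1/K$. So at most a fraction $4\xi$ of the $2K$ pointers are blocked at $\sigma-1$. Each tap is selected by two pointers. Thus at most $8\xi K+2\xi K+2\xi K=12\xi K$ pointers are marked at times up to $s$.

We claim that at least $K$ paths from $v$ meet no switch that is settled at $s$. If $s=0$, no switch is settled. If $s\ge1$, then $v$ is not blocked at $s-1$. No switch is hot at $s$, so every switch settled at $s$ is lucky or is warm at $s-1$. Each of these two kinds is met by at most a quarter of the paths from $v$, which proves the claim.

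At an unsettled switch we have $(1-b^2)/2\ge1/3$, so (a) and (1) give $|x-x'|\le1/(rK)$. Along each of the $K$ paths, the probability of the current pointer therefore decreases by at most $1/K$ in total. The endpoints are distinct, so $K(\mu_s(v)-1/K)\le1$. Hence $\mu_s(v)\le2/K$, and $A_{s,v}$ occurs.

Combining Steps 2–4 gives
$$\Pr[E']\le27\xi+(4r+1)\eta_{j-1}\le5r\eta_{j-1},$$
and Step 1 finishes the proof. ∎

**Theorem 2.** *Under (1), a protocol with $p$ sweeps and cost $C\le\theta^2\delta_dK^{d-1}/400$ computes $f$ with probability at most $0.51$. For fixed $d$, this threshold is $\Omega(K^{d-1}/r^{2d^2+d})$.*

*Proof.* Let $X$ be one table and $X'$ the list of all the others. Given $X'$, the board is determined by the messages of the holder of $X$. By independence, the mutual information satisfies
$$\sum_{x\text{ entry of }X}\mathrm I(x;\Pi_p)\le \mathrm I(X;\Pi_p)\le \mathrm I(X;\Pi_p\mid X')\le C .$$
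Pinsker's inequality gives $\mathbb E[b_x(p)^2]\le2\,\mathrm I(x;\Pi_p)$. Since $b_x$ is a martingale, Doob's maximal inequality shows that $x$ is settled at $p$ with probability at most $\mathbb E[b_x(p)^2]/\theta^2$.

Let $I$ be the instance of level $d$. Each table has $K^d$ entries, so $\mathbb E[\rho_I(p)]\le2C/(\theta^2K^d)$. By Markov's inequality, $I$ is warm at $p$ with probability at most $1/200$. By Lemma 3, it is lucky with probability at most $\eta_d=1/200$. If neither happens, it is not settled, and $|b_I(p)|\le1/100$. Thus $\mathbb E|b_I(p)|\le1/50$, and any answer based on the board is correct with probability at most $(1+1/50)/2$. ∎

## 5 Complexity Bounds for Pipelines

We first record the upper bound. It is the last-token algorithm of van Antwerpen and Neubeck [1], see also [10], viewed as a pipeline.

**Proposition 1.** *For every dictionary, $\mathbb T^D$ is computed by a two-pass pipeline of cost $O(t\log N)$.*

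*Proof.* By Fact 1, the last token of $\mathbb T^D(w)$ is the unique token $z$ with $w=w'z$ on which the DFA has a transition after reading $\mathbb T^D(w')$. The state at that point depends only on the last token of $\mathbb T^D(w')$, or is initial if $w'$ is empty.

The first pass remembers the last tokens of the $t$ most recent prefixes. These also reveal the $t$ most recent symbols, so it can write the last token of every prefix using at most $(|\Gamma|+1)^t$ states. The second pass runs from the right. It repeatedly copies a token $z$ and skips $|z|-1$ entries, using $t$ states. ∎

Our main lower bound says that no number of further passes improves the exponent of $t$.

**Theorem 3.** *For every $\varepsilon>0$ there is a constant $\kappa$ such that the following holds for infinitely many $t$. There are a proper dictionary $D$ over $\{a,b\}$, of size at most $t^\kappa$ and with tokens of length at most $t$, and a nonempty set $W$ of strings of length at most $t^\kappa$, such that every pipeline of cost at most $t^{1-\varepsilon}$ gets the first token of $\mathbb T^D(w)$ wrong for at least 49% of the strings $w\in W$.*

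*Proof.* Fix $d>1/\varepsilon$ and let $r$ grow. Put $p=K^d$ and take the least $\ell$ satisfying (1). Extend the protocol of Lemma 2 by a new leftmost processor, with a single possible input $x_0$, which is sent the value $f$ in the last step. The numbers of processors and steps are polynomial in $K$.

Theorem 1 now gives a dictionary of size polynomial in $K$, with tokens of length $O(K^d)$. On the string representing the tables, the first token is $x_0$ exactly when $f=0$.

To make the alphabet binary, encode each symbol as $aaab$ followed by a fixed number, $O(r)$, of pieces from $\{ab,aab\}$. Begin the dictionary with $a\wr b$, $a\wr ab$, $a\wr aab$. These rules split every encoded string into its pieces. Next add, in order of length, the rules that build each codeword from its initial $aaab$ by appending one piece at a time. Finally add the original rules, encoded. The result is a proper dictionary $D$ with tokens of length at most some $t=\Theta(rK^d)$. Let $W$ consist of the encodings of all choices of tables. The size of $D$ and the lengths of these strings are polynomial in $K$.

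Consider a pipeline of cost at most $t^{1-\varepsilon}$. Divide the input into consecutive parts, one per table, and give each to the holder of that table. To simulate a pass, each player in turn replaces its part by the output produced on it, and writes the resulting state on the board. The last player also keeps the final output. Passes with one state need no messages, and there are at most $t^{1-\varepsilon}$ others.

One more sweep, with three possible messages per player, determines whether the first output token is the codeword of $x_0$. This gives a sweep protocol of cost at most $t^{1-\varepsilon}+2$, which computes $f$ whenever the first token is correct. For large $r$ it has at most $p$ sweeps, and we pad it with empty ones. Since $d(1-\varepsilon)<d-1$, its cost is eventually below the threshold of Theorem 2. ∎

**Corollary 1.** *For these dictionaries, a pipeline that computes $\mathbb T^D$ in $k$ passes has a pass with more than $2^{t^{1-\varepsilon}/k}$ states. If each pass has polynomially many states, then $k=\Omega(t^{1-\varepsilon}/\log t)$. On the other hand, two passes of total cost $O(t\log t)$ suffice.*

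**Remark 2.** A finite-precision recurrent layer is a pass, and a bidirectional layer is two passes, since the input can be copied along. Theorem 3 therefore also bounds the total number of hidden-state bits in any stack of such layers that reproduces BPE, whatever functions are applied at individual positions.

## 6 Building a Small Tokenizer

We now allow the head to turn anywhere. The model is a deterministic one-tape Turing machine that visits each cell a bounded number of times, as studied by Hennie [8]. Its *size* is the number of states times the number of tape symbols.

By Lemma 1, it is enough to execute a line protocol of small width with little traffic on every link. This requires balancing all the links at once, which the two-party argument of Remark 1 does not provide. We combine heavy paths [16], speculation with rollback as in Jefferson's Time Warp [9], and exponential weights on congested links [2].

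Take a line protocol of width $S\ge2$ on $n=2^L$ processors, with $L\ge1$. Put $k=\lceil\log S\rceil$ and $M=46kL^4$.

Arrange the transcripts of each link in a prefix tree. At each branching node, designate as *heavy* a child with at least as many leaves as the other. Every link holds a *guess*, which is one of its transcripts. A *correction* is a step at which the guess takes the other child. Each correction at least halves the number of leaves, so a guess has at most $k$ corrections. Initially there are none. *Deleting* the corrections after a step means keeping the guess up to that step and taking heavy children from there on.

A processor *objects* to a step if it is the sender, the prefix tree branches at that point of the guess, and the guessed bit differs from the one it would send given its input and the earlier guessed bits. If nobody objects, all guesses are correct. Indeed, at the earliest wrongly guessed step both continuations would exist in the tree, and the sender would object.

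An *interval* is a set of at least two processors obtained from the whole row by repeated halving. A link is *inside* an interval if both its ends belong to it. Each link is inside at most $L$ intervals, and is the middle link of exactly one. Let $o(U)$ be the earliest step to which a processor of $U$ objects, or $\infty$ if there is none.

Each link also has a *count*, initially 0. A link with count $i$ has *weight* $2^{\lfloor i/M\rfloor}$. The weight of an interval is the sum of the weights of the links inside it. We call Algorithm 1 on the whole row with budget $\infty$.

**Algorithm 1.** Run$(U,\beta)$

1. *Scan* $U$: compute $o(U)$ and the weight $w$ of $U$, and then increase the count of every link inside $U$ by one. Call $w$ the weight of this scan.
2. If $o(U)=\infty$, or step $o(U)$ uses a link that is not inside $U$, return. Such a call is *stuck*.
3. If step $o(U)$ uses the middle link of $U$, make a correction at that step, with *price* $w$, and delete all later corrections inside $U$. Otherwise call Run$(V,w)$, where $V$ is the half of $U$ containing the link.
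4. If the corrections made since this call began, including those in nested calls, have total price at least $\beta$, return. Otherwise go to line 1.

**Observation 3.** Suppose an interval $X$ makes a correction at step $s$. Afterwards $o(X)>s$, no correction inside $X$ is later than $s$, and the objections of processors outside $X$ are unchanged. In particular, $o(U)$ does not decrease for any $U\supseteq X$. By induction, all corrections on the middle link of any interval $U$ precede $o(U)$. So line 3 always replaces a heavy child, and is well defined.

For the next two lemmas, stop the execution at an arbitrary moment. Let $\bar w(U)$ be the weight of $U$ at that moment and $\bar W$ the weight of the whole row. Weights never decrease, so these numbers also bound all earlier weights.

**Lemma 4.** *The total price $Z$ of all corrections made, including deleted ones, is at most $3kL^3\bar W$.*

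*Proof.* Let $V$ be a half of $U$ with $2^j$ processors. In a call on $V$, the total price before the last iteration is below the budget, which is at most $\bar w(U)$. The last iteration makes at most one correction or one nested call. By induction on $j$, the total price of the call is at most $(j+1)\bar w(U)\le L\bar w(U)$.

Define the *value* of a correction as its price plus the values of the corrections deleted when it was made. Then $Z$ is the total value of the corrections still present. At any time, let $A(U)$ be the total value of the present corrections inside $U$ that are later than $o(U)$. By Observation 3, the middle link contributes nothing to $A(U)$. Consider the contribution of a half $V$.

- At the start of a call on $V$ we have $o(U)=o(V)$, so the contribution equals $A(V)$.
- During that call, a new correction increases it by at most its price. The corrections it deletes were already counted, and $o(U)$ does not decrease.
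- Outside calls on $V$ it does not increase. A correction by an interval containing $U$ resets it to 0, and no other correction decreases $o(U)$.

Thus the contribution never exceeds the largest earlier value of $A(V)$ plus $L\bar w(U)$. By induction on the size of $U$,
$$A(U)\le\sum_{X\subseteq U}2L\bar w(X)\le2L^2\bar w(U),$$
where $X$ ranges over intervals.

A correction made by $U$ deletes exactly the corrections counted in $A(U)$, so its value is at most $3L^2\bar w(U)$. At most $k$ corrections are present on each link. Therefore $Z\le3kL^2\sum_U\bar w(U)\le3kL^3\bar W$. ∎

**Lemma 5.** *Algorithm 1 terminates with all guesses correct. Throughout the execution $\bar W\le2n$, and every count is $O(kL^5)$.*

*Proof.* We bound the total weight of the scans according to what follows them. Scans followed by a correction have total weight $Z$. A scan that starts a call which reaches its budget weighs at most the total price of that call. Each correction lies within at most $L$ calls, so these scans weigh at most $LZ$.

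A stuck call on a half $V$ of $U$ accounts for two scans, the scan of $U$ that started it and its own last scan. After it, $V$ cannot be called again until some interval $X\supsetneq V$ makes a correction, since the objections in $V$ do not change before then. Charge both scans to the next such correction. A correction by $X$ is charged at most once for each $V\subsetneq X$, by at most twice the weight that the parent of $V$ had when the price was computed. In total this is at most $4L$ times its price. For the same reason, the stuck calls with no such later correction account for at most $4L\bar W$.

What remains is at most one scan for each unfinished call, or the last scan of the outermost call. These weigh at most $L\bar W$. By Lemma 4, the total weight of all scans is at most
$$(1+5L)Z+5L\bar W\le23kL^4\bar W=M\bar W/2 .$$

On the other hand, a link of current weight $2^i$ has contributed at least $M(2^i-1)$ to this total. Hence $M(\bar W-n)\le M\bar W/2$, so $\bar W\le2n$, and every count is less than $M(L+2)$.

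This holds at every moment, so the algorithm terminates. The outermost call returns only when nobody objects, and then all guesses are correct. ∎

**Theorem 4.** *For every proper dictionary $D$ of size $N$ there is a deterministic one-tape machine of size $N^{O(1)}$ which marks the token boundaries of $\mathbb T^D(w)$ on every input $w$, and visits each cell $O(\log^6N)$ times.*

*Proof.* Let $t$ be the length of the longest token, and let $n$ be the least power of two with $n\ge2mt$. Then $n\le4N^2$. Treat the blank as an extra symbol occurring in no rule. To tokenize a window of $n$ cells, run Algorithm 1 on the protocol of Lemma 1. Here $k$ and $L$ are $O(\log N)$.

A cell stores its symbol, its index in the window, and the ranks of the guesses on its two links. It also stores the count of its right link, and the budget and accumulated price of the interval whose middle link that is. The outermost call needs neither of the last two numbers. By Lemma 5 and the bound on the price of a call in the proof of Lemma 4, all of this takes $O(\log N)$ bits.

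The earliest objection of a processor is a function of its cell, as are its final token and offset, so these can be built into the transition table. The finite control carries a constant number of integers of $O(\log N)$ bits. The machine therefore has polynomial size.

Apart from the work of a nested call, an iteration on $U$ crosses each link inside $U$ a constant number of times. By Lemma 5, each cell of the window is visited $O(kL^5)=O(\log^6N)$ times.

Start the first window at the beginning of $w$. By Fact 2, all but the last $m$ tokens of the window are final. They cover at least $n-mt\ge n/2$ cells. By Observation 1, the rest of the input can be tokenized on its own, so the next window starts immediately after them. Continue until the input is exhausted. Every cell belongs to at most two windows. ∎

## 7 Conclusions and Future Work

BPE dictionaries and line protocols simulate each other with polynomial overhead, and this correspondence gives both of our bounds on deterministic tokenization. A pipeline of full passes can need total state almost linear in the length of the longest token, so in the worst case the known two-pass algorithm is nearly optimal among pipelines of any length. A machine of polynomial size that may turn inside the text needs only polylogarithmically many visits to each position.

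Several questions remain. The lower bound concerns worst-case dictionaries, and those used in current language models may admit much cheaper pipelines. It would be useful to compute good pipelines for a given dictionary. The factor $t^\varepsilon$ in Theorem 3 and the exponent 6 in Theorem 4 may both be improvable. Finally, the machine of Theorem 4 writes on its tape, and we do not know whether a read-only two-way transducer of polynomial size always exists. By Theorem 1, a positive answer would give polynomial-size branching programs for all line protocols of polynomial size and width.
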